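\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\MED}{\mathrm{MED}_0}
\newcommand{\disc}{\mathrm{disc}}

\begin{document}

\begin{center}
{\Large\bf Minimum Energy Designs with the Product Distance\\
in the Plane: Exact Solutions and Optimal Discrepancy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A minimum energy design (MED) represents a distribution by points that maximize a weighted minimum distance. To obtain good projections, it has been proposed to measure distance by the product of the coordinate differences, but the integration error of the resulting designs was left open. We determine its worst-case order for the uniform distribution on the square. Every optimal $n$-point design has star discrepancy at most $(0.84\log n+3.6)/n$, and no point set can improve on this order. The proof rests on a sharp packing inequality, which also solves the design problem exactly for an infinite sequence of sizes $n=4,20,125,840,\ldots$. At these sizes the optimal design is unique up to symmetry and is a rectangular window of the golden ratio lattice. We extend the rate $(\log n)/n$ to all smooth positive densities on the square with independent coordinates, by including one explicit factor in the criterion. The modified criterion needs neither the normalizing constant nor the distribution functions.
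\end{abstract}

\section{INTRODUCTION}

When an integrand or a posterior density is costly to evaluate, the value of a sampling method depends on how quickly its error falls with the number of points $n$. Monte Carlo (MC) gives an error of order $n^{-1/2}$. In two dimensions, quasi-Monte Carlo (QMC) gives $(\log n)/n$, usually by means of an arithmetic construction. Experimental designs are obtained differently. One writes down a geometric criterion and lets an optimizer place the points. Such criteria are easy to interpret and adapt, but it is much harder to say how well their optimizers integrate.

The minimum energy design (MED) of Joseph et al.\ (2015a) is a method of this kind. It keeps the points apart, with weights computed from the unnormalized density. Joseph et al.\ (2017) observed that the Euclidean distance can produce grids with poor projections. They introduced a family of distances indexed by $s>0$ and proved that the designs converge to the target for each fixed $s$. For flat targets they recommended the limit $s=0$, where the distance becomes a product of coordinate differences. This design, denoted by $\MED$, is the maximin form of the MaxPro design of Joseph et al.\ (2015b). It is not covered by their convergence theorem. They left its integration error as an open problem, noting that related designs gain a logarithmic factor over MC.

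To see the difficulty, take any design in the square and delete its left half. The minimum distance does not decrease, yet the design is now useless for integration. Uniformity must therefore come from optimality. If no rectangle can hold much more than its share of the points, and the whole square is full, then no rectangle can hold much less than its share. For this argument to give the QMC rate, the capacity of a rectangle must be known to within $O(\log n)$ points. This is far below the boundary term of order $\sqrt n$ in the usual packing bounds.

In this article we find that capacity for the product distance in the plane. For the uniform target it shows that $\MED$ attains the optimal QMC rate, so the gain over MC is nearly a factor $\sqrt n$. It also identifies $\MED$ exactly for infinitely many $n$.

The leading term of the capacity is classical. The densest lattice whose nonzero vectors satisfy $|x_1x_2|\ge1$ has density $1/\sqrt5$, which is a form of Hurwitz's theorem. That non-lattice sets cannot be denser goes back to N.~Smith and M.~R.~von Wolff; see Zassenhaus (1961) and Dauenhauer (1968). A statement about density gives no rate of convergence, and our contribution is the sharp remainder and its consequences. The model for such a finite inequality is that of Oler (1961) for convex distances, and counting triangles to prove one follows Folkman and Graham (1969). The triangulation we use is the Delaunay triangulation by empty squares (Drysdale 1990), which also underlies the veering triangulations in Gu\'eritaud (2016).

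Some recent work is related. Broucke et al.\ (2026) use algebraic lattices to obtain product separation of order $1/n$ in the cube, answering a question of Gowers. Vo\v{r}echovsk\'y and Ma\v{s}ek (2026) report from simulations that designs optimized under the sum form of the MaxPro criterion are not statistically uniform. Fibonacci lattices are natural candidates for minimizing tensor product energies on the torus (Hinrichs and Oettershagen 2016; Haase and Nagel 2026), but to our knowledge their global optimality has been proved only for a few small sizes.

Section 2 sets up the problem. Section 3 gives the packing inequality and the exact designs, and Section 4 derives the integration error. Section 5 contains numerical examples and Section 6 discusses what remains open. The longer proofs follow as supplementary materials.

\section{MINIMUM ENERGY DESIGNS WITH THE PRODUCT DISTANCE}

Let $\bm D=\{\bm x_1,\ldots,\bm x_n\}\subset[0,1]^2$ with $n\ge2$, and let $f$ be the target density. Write $V_R(\bm u,\bm v)=|u_1-v_1|\,|u_2-v_2|$ for the area of the rectangle spanned by $\bm u$ and $\bm v$. All rectangles and squares in this article have sides parallel to the axes. An $\MED$ is a global maximizer of
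\begin{equation}\label{eq:med}
\min_{i\ne j}\sqrt{f(\bm x_i)f(\bm x_j)}\;V_R(\bm x_i,\bm x_j).
\end{equation}
For the uniform target the criterion is $\delta(\bm D)=\min_{i\ne j}V_R(\bm x_i,\bm x_j)$. Its maximum over $n$-point designs exists by compactness and is denoted by $\delta_n$.

We measure accuracy by the star discrepancy
\[
\disc(\bm D;f)=\sup_{R=[0,a]\times[0,b]}\left|\frac{\#(\bm D\cap R)}{n}-\int_R f\right|,
\]
where $f$ is normalized, and we omit $f$ in the uniform case. By the Koksma--Hlawka inequality, the error of the sample average of an integrand is at most $\disc(\bm D;f)$ times its Hardy--Krause variation; see Aistleitner and Dick (2015) for non-uniform $f$. Schmidt (1972) proved that every $n$-point set in the square has $\disc(\bm D)\ge c(\log n)/n$, with an absolute constant $c>0$.

Let $\varphi=(1+\sqrt5)/2$. The golden ratio lattice
\[
\Lambda=\{(a+b\varphi,\;a-b/\varphi):a,b\in\mathbb Z\}
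\]
has determinant $\sqrt5$. The product of the coordinates of a nonzero vector is the nonzero integer $a^2+ab-b^2$, so $V_R\ge1$ for any two lattice points. A randomly translated rectangle of area $t$ contains $t/\sqrt5$ lattice points on average. If $t>\sqrt5(n-1)$, some translate thus contains at least $n$ of them. Rescaling it to the unit square gives
\begin{equation}\label{eq:lower}
1/\delta_n\le\sqrt5\,(n-1).
\end{equation}

\section{A SHARP BOUND AND EXACT DESIGNS}

For real $u\ge0$ put $F_u=(\varphi^u-\varphi^{-u})/\sqrt5$. This is the $u$th Fibonacci number when $u$ is an even integer. Define
\[
N(m)=F_{2m}^2+\frac{2F_{4m}+4m}{5}+1,\qquad m\ge 0.
\]
For an integer $m\ge1$, let $\bm D_m$ be the set
\begin{equation}\label{eq:window}
\Lambda\cap\big([0,\varphi^2F_{2m}]\times[-F_{2m}/\varphi,\;F_{2m}]\big),
\end{equation}
with each coordinate rescaled to $[0,1]$. The window in \eqref{eq:window} has area $\varphi^3F_{2m}^2$.

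\begin{theorem}\label{th:pack}
Let $\bm D\subset[0,1]^2$ have $n\ge2$ points and $\delta(\bm D)>0$. Define the real number $m>0$ by $1/\delta(\bm D)=\varphi^3F_{2m}^2$. Then
\[
n\le N(m).
\]
Equality holds if and only if $m$ is an integer and $\bm D$ is the image of $\bm D_m$ under a symmetry of the square. In particular, for each integer $m\ge1$, the design $\bm D_m$ is, up to these symmetries, the unique $\MED$ of size $N(m)$ for the uniform target.
\end{theorem}

No lattice or Latin hypercube structure is assumed of $\bm D$. To read the bound more easily, put $t=\varphi^3F_{2m}^2$. Using $\varphi^3=2+\sqrt5$ and $5F_{2m}^2=\varphi^{4m}+\varphi^{-4m}-2$, we get
\begin{equation}\label{eq:N}
N(m)=\frac t{\sqrt5}+e(t),\qquad e(t)=1+\frac{4m}{5}+\frac{4(1-\varphi^{-4m})}{5\sqrt5}.
\end{equation}
The function $e$ is increasing, and
\begin{equation}\label{eq:e}
e(t)\le1.358+\kappa\log(2+5t/\varphi^3),\qquad \kappa=\frac1{5\log\varphi}=0.4156\ldots.
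\end{equation}
Thus the boundary of the square makes room for only logarithmically many extra points. The same constant $\kappa$ governs the discrepancy of the multiples of $\varphi$ modulo one (Ramshaw 1981).

The proof is in the supplementary materials, and the idea is as follows. The design is enclosed by four staircases, one facing each corner of the square. The region between them can be cut into triangles of area at least $\sqrt5\,\delta(\bm D)/2$, which gives the leading term. By Euler's formula, each step of a staircase gains half a point. However, a staircase wastes area in its corner, and it pays only if its step lengths change geometrically. This limits the gain to a logarithm. To find the gain exactly, we show that nearly minimal triangles force the ratio of consecutive steps to be close to an even power of $\varphi$. The best such power is $\varphi^4$.

\section{INTEGRATION ERROR OF MED}

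\subsection{Uniform Distribution}

Theorem \ref{th:pack} applies to every sub-rectangle, however thin, because rescaling the axes multiplies all the values of $V_R$ by the same number. This turns it into a discrepancy bound.

\begin{theorem}\label{th:disc}
Let $\bm D\subset[0,1]^2$ have $n\ge2$ points and $\delta=\delta(\bm D)>0$. Then
\begin{equation}\label{eq:cert}
\disc(\bm D)\le\left(\frac1{\sqrt5\,n\delta}-1\right)_++\frac{2e(1/\delta)}{n}.
\end{equation}
In particular, every $n$-point $\MED$ for the uniform target satisfies
\begin{equation}\label{eq:rate}
\disc(\bm D)\le\frac{0.84\log n+3.6}{n}.
\end{equation}
Moreover, $n-\kappa\log n-1.8\le 1/(\sqrt5\,\delta_n)\le n-1$.
\end{theorem}

\begin{proof}
Put $t=1/\delta$. A rectangle $R\subset[0,1]^2$ of area $|R|$ satisfies
\[
\#(\bm D\cap R)\le |R|\,t/\sqrt5+e(t).
\]
This is trivial if $R$ contains at most one point. Otherwise rescale $R$ to the unit square and use Theorem \ref{th:pack}, \eqref{eq:N} and the monotonicity of $e$. Hence
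\[
\#(\bm D\cap R)-n|R|\le |R|\,(t/\sqrt5-n)_++e(t).
\]
This bounds the excess in $[0,a]\times[0,b]$. The shortfall there equals the excess in the complement, which is a disjoint union of two rectangles. This proves \eqref{eq:cert}.

For an optimal design, \eqref{eq:lower} makes the first term of \eqref{eq:cert} vanish. It also gives $2+5t/\varphi^3\le2.64n$, so $e(t)\le\kappa\log n+1.8$ by \eqref{eq:e}. This proves \eqref{eq:rate}. The last claim follows from $n\le t/\sqrt5+e(t)$ and \eqref{eq:lower}.
\end{proof}

By Schmidt's theorem, the discrepancy of $\MED$ therefore has exact order $(\log n)/n$. Inequality \eqref{eq:cert} is also useful when the optimization is imperfect. It converts the criterion value reported by any algorithm into a guaranteed error bound.

\subsection{Distributions with Independent Coordinates}

Now let $f(\bm x)\propto f_1(x_1)f_2(x_2)$, where $f_1$ and $f_2$ are positive and twice continuously differentiable on $[0,1]$. Joseph et al.\ (2017) interpreted the quantity in \eqref{eq:med} as an approximation to the probability of the rectangle spanned by two points. The approximation is good for nearby points. Under the product distance, however, a pair can attain the minimum while being far apart in one coordinate, and the probability may then be underestimated. We compensate by maximizing
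\begin{equation}\label{eq:mod}
\min_{i\ne j}\sqrt{f(\bm x_i)f(\bm x_j)}\;V_R(\bm x_i,\bm x_j)\exp\{\alpha\|\bm x_i-\bm x_j\|_2^2\},
\end{equation}
where $\alpha\ge0$ does not depend on $n$. Like \eqref{eq:med}, this uses only unnormalized density values at the design points. We require that
\begin{equation}\label{eq:cond}
\int_a^bf_l\le\sqrt{f_l(a)f_l(b)}\,(b-a)\,e^{\alpha(b-a)^2},\qquad 0\le a<b\le1,\quad l=1,2.
\end{equation}

\begin{theorem}\label{th:prod}
Let $f$ be as above and let $\alpha$ satisfy \eqref{eq:cond}. There is a constant $C$, depending only on $f$ and $\alpha$, such that for all $n\ge2$ every $n$-point maximizer $\bm D$ of \eqref{eq:mod} satisfies
\[
\disc(\bm D;f)\le C(\log n)/n .
\]
Condition \eqref{eq:cond} holds whenever
\[
\alpha\ge\alpha_0=\max_{l=1,2}\left\{\frac{\|(\log f_l)''\|_\infty}{8}+\frac{\|(\log f_l)'\|_\infty^2}{24}\right\}.
\]
It holds with $\alpha=0$, which is the original criterion \eqref{eq:med}, if $f_1^{-1/2}$ and $f_2^{-1/2}$ are concave.
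\end{theorem}

The order is again optimal, as we see by applying Schmidt's theorem after the marginal probability transforms. Only an upper bound on $\alpha_0$ is needed, since a larger $\alpha$ affects the constant but not the rate.

\section{NUMERICAL EXAMPLES}

The table lists the first five exact designs, with rounded values. For comparison, the last row is the standard deviation of the MC estimate of a single probability equal to $1/2$. The bound \eqref{eq:rate} holds for all anchored rectangles at once, and it is already the smaller of the two at $n=840$.

\begin{center}
\begin{tabular}{lccccc}
\hline
$m$ & 1 & 2 & 3 & 4 & 5\\
\hline
$n=N(m)$ & 4 & 20 & 125 & 840 & 5736\\
$1/\delta_n$ & $\varphi^3$ & $9\varphi^3$ & $64\varphi^3$ & $441\varphi^3$ & $3025\varphi^3$\\
Bound \eqref{eq:rate} & -- & 0.306 & 0.061 & 0.011 & 0.0019\\
$1/(2\sqrt n)$ & 0.25 & 0.112 & 0.045 & 0.017 & 0.0066\\
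\hline
\end{tabular}
\end{center}

At other sizes, Theorem \ref{th:pack} and \eqref{eq:lower} confine the optimum to a short interval. For example, $215.4\le1/\delta_{100}\le221.4$. These values can serve as benchmarks for design algorithms.

The exact designs should not be confused with the periodic Fibonacci lattices of QMC. The set $\{(i,\,89i\bmod144):0\le i<144\}$, rescaled to fill the square, has $1/\delta\ge143^2/55=371.8$. By \eqref{eq:lower}, the optimum is at most $319.8$.

As an example of Theorem \ref{th:prod}, take independent normal coordinates with mean $1/2$ and standard deviation $1/8$, truncated to the square. Then $\alpha_0=64/8+32^2/24<51$, so the maximizers of \eqref{eq:mod} with $\alpha=51$ attain the optimal rate.

\section{CONCLUSIONS}

The product distance was introduced into MED to improve projections. We have shown that for the uniform target in the plane it does much more. Every maximizer has discrepancy of the smallest possible order, and for infinitely many sizes the criterion singles out a window of the golden ratio lattice. With one extra factor, the rate carries over to smooth positive targets with independent coordinates.

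We have not settled the rate in three or more dimensions, where we know of no counterpart to our bound on the area of a triangle. We also do not treat dependent coordinates, or the original criterion when \eqref{eq:cond} fails at $\alpha=0$. In those cases we lack a competing design that fills the square to capacity. Finally, the rates concern global maximizers. For the output of a greedy or annealed search with a uniform target, the available guarantee is \eqref{eq:cert}.

\bigskip
\begin{center}
{\Large\bf SUPPLEMENTARY MATERIALS}
\end{center}

Throughout, $\ell=\log\varphi=0.48121\ldots$ and $\lambda=\varphi^4$. For a real number $x$, we write $\|x\|$ for its distance to $2\ell\mathbb Z$. A segment is \emph{ascending} or \emph{descending} according to the sign of its slope.

\subsection*{S1. The triangulation}

Let $X$ be a set of $n\ge2$ points, no two of which share a coordinate. Call $X$ \emph{generic} if no nonzero horizontal distance between its points equals a vertical one. This can always be arranged by a map $(x_1,x_2)\mapsto(sx_1,x_2/s)$ with $s$ arbitrarily close to 1. Such a map preserves areas and $V_R$.

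The \emph{southwest staircase} joins, from left to right, the points whose open southwest quadrant contains no point of $X$. It runs from the leftmost point to the lowest point by descending edges, and it has no edges if these two points coincide. Its \emph{corner region} is the part of the bounding box of $X$ below it. The other three staircases and corner regions are defined by reflection.

Let staircase $c$ have $h_c$ edges, and put $h=\sum_ch_c$. Number the edges of a staircase starting from the leftmost or rightmost point of $X$, and let $a_i$ and $b_i$ be their widths and heights. The area of its corner region is
\begin{equation}\label{eq:A}
A_c=\tfrac12\sum_ia_ib_i+\sum_{i<j}a_ib_j .
\end{equation}

Call a region \emph{empty} if its interior contains no point of $X$. Join two points of $X$ by an edge if they lie on the boundary of an empty square. The following description of this graph is standard, and we include a proof for completeness.

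\begin{lemma}\label{lem:del}
For generic $X$, this graph is plane and connected, and it contains the staircases. It divides the bounding box into the corner regions and $2n-2-h$ triangles. Each triangle has its vertices on three different sides of an empty square, and has both an ascending and a descending edge.
\end{lemma}

\begin{proof}
The rectangle spanned by an edge is empty. Suppose that edges $PQ$ and $RS$ cross. For the moment rescale and reflect the axes so that $P=(0,0)$ and $Q=(1,1)$, and let $R$ and $S$ span $I\times J$, with $I=[x_0,x_1]$ and $J=[y_0,y_1]$. The interval $I\cap J$ meets $(0,1)$ and contains neither 0 nor 1, so it lies in $(0,1)$.

Suppose that neither of $I,J$ contains the other, say $y_0<x_0\le y_1<x_1$. If $RS$ ascends, it lies below the diagonal. If it descends, its endpoint $(x_0,y_1)$ lies in $(0,1)^2$. Both are impossible. We may therefore assume $I\subset J$. Then $I\subset(0,1)$, and $J\supset[0,1]$ because $R$ and $S$ are outside the unit square. Return to the original scale. An empty square through $P,Q$ must fit vertically between $R$ and $S$, and an empty square through $R,S$ must fit horizontally between $P$ and $Q$. So the width of $PQ$ equals the height of $RS$, contrary to genericity. Hence the graph is plane.

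Next consider an edge, say from $(0,0)$ to $(a,b)$ with $a>b>0$. The squares through its endpoints form one continuous family, consisting of
\[
[0,s]\times[b-s,b]\ \ (s\ge a),\qquad [0,a]\times[y,y+a]\ \ (b-a\le y\le0),\qquad [a-s,a]\times[0,s]\ \ (s\ge a).
\]
Along this family the part of the square on one side of the line of the edge grows, and the part on the other side shrinks. Start from an empty member and move toward either side. Either we reach an empty square with a third point on that side, or the limiting quadrant is empty. The first case gives a triangular face. The second occurs exactly when the endpoints are consecutive on the corresponding staircase.

Corner regions are empty. No edge enters one, since it would have to join two nonconsecutive points of a staircase, and their rectangle is not empty. Thus the graph divides the box into triangles and corner regions. These are simply connected and the staircases join the extreme points, so the graph is connected. If it has $k$ triangles and $k'$ edges, then $3k+h=2k'$ and $n-k'+k=1$, which gives $k=2n-2-h$.

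The vertices of a triangle are on different sides of its square because their coordinates are distinct. If all three slopes had the same sign, the middle vertex would be interior to the square.
\end{proof}

If the bounding box has area $t$, Lemma \ref{lem:del} gives, for any $\delta>0$,
\begin{equation}\label{eq:id}
n-1=\frac{t}{\sqrt5\,\delta}+\sum_c\left(\frac{h_c}2-\frac{A_c}{\sqrt5\,\delta}\right)-\sum_T\left(\frac{|T|}{\sqrt5\,\delta}-\frac12\right),
\end{equation}
where $|T|$ is the area of the triangle $T$.

\subsection*{S2. The area of a triangle}

For an edge of width $a$ and height $b$, put $\rho=\sqrt{ab}$ and $\tau=\frac12\log(a/b)$. Its \emph{phase} is $\tau$ if it ascends and $\tau+\ell$ if it descends, taken modulo $2\ell$. The edge vectors with $\rho=1$ and phase zero are exactly
\[
\pm\bm e_j,\qquad \bm e_j=(\varphi^j,(-1/\varphi)^j),\quad j\in\mathbb Z .
\]
They are primitive vectors of $\Lambda$, since $\bm e_0,\bm e_1$ is a basis and $\bm e_{j+2}=\bm e_{j+1}+\bm e_j$.

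\begin{lemma}\label{lem:tri}
Suppose that a triangle $T$ has both an ascending and a descending edge, and that $\rho\ge1$ for all its edges. Then $\varepsilon=|T|-\sqrt5/2\ge0$, and the phases of its edges satisfy
\[
\|\theta_1-\theta_2\|+\|\theta_2-\theta_3\|+\|\theta_3-\theta_1\|\le6\varepsilon .
\]
If $\varepsilon=0$, then $\rho=1$ for all three edges.
\end{lemma}

\begin{proof}
Reflections do not change phase differences. So we may take the vertices to be $\bm0,\bm u,\bm v$, with $\bm u$ and $\bm v$ in the positive quadrant and $\bm w=\bm v-\bm u$ pointing southeast. Put $A=\tau_v-\tau_w$ and $B=\tau_w-\tau_u$, so that $A+B>0$. Computing the area from each pair of edges gives
\begin{equation}\label{eq:area}
|T|=\rho_u\rho_v\sinh(A+B)=\rho_v\rho_w\cosh A=\rho_u\rho_w\cosh B .
\end{equation}
It follows that $|T|=\rho_w^2/(\tanh A+\tanh B)$. With $y=1/|T|$, we obtain
\[
\tanh A+\tanh B\ge y,\qquad \max(\tanh A,\tanh B)\le\sqrt{1-y^2}.
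\]
Hence $y\le2/\sqrt5$, that is, $\varepsilon\ge0$.

If $\varepsilon\ge1/4$, the phase bound holds because $3\ell<3/2$. Otherwise $y>1/\sqrt2$, and the last display forces $A,B>0$. Put $a=A-\ell$ and $b=B-\ell$. The phase differences are $a$, $b$ and $a+b$ modulo $2\ell$. We use the values
\[
\cosh\ell=\sinh2\ell=\sqrt5/2,\qquad \sinh\ell=1/2,\qquad\cosh2\ell=3/2 .
\]
The tangent lines to $\cosh$ at $\ell$ and to $\sinh$ at $2\ell$, together with \eqref{eq:area}, give $a,b\le2\varepsilon$ and $a+b\le2\varepsilon/3$. The concavity of $\tanh$ on $(0,\infty)$ gives
\[
\frac2{\sqrt5}+\frac45(a+b)\ge y\ge\frac2{\sqrt5}-\frac45\varepsilon ,
\]
so $a+b\ge-\varepsilon$. Therefore $|a|+|b|+|a+b|=2\max(|a|,|b|,|a+b|)\le6\varepsilon$. If $\varepsilon=0$, then $A=B=\ell$, and \eqref{eq:area} gives $\rho_u=\rho_v=\rho_w=1$.
\end{proof}

\subsection*{S3. The gain from a staircase}

Put $\sigma=1/(5\sqrt5)$ and $\gamma=1/(6\sqrt5)=0.0745\ldots$. Note that $\kappa/4-\sigma=0.01446\ldots$. Define $\Gamma$ on $[0,\infty)$ by
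\[
\Gamma(F_{2m})=m/5+\sigma(1-\lambda^{-m}),\qquad m\ge0,
\]
so that $e(t)=1+4\Gamma(\sqrt{t/\varphi^3})$. With $r=F_{2m}$ and $z=\lambda^{-m}$ we have $5r^2=(1-z)^2/z$. Differentiation gives
\begin{equation}\label{eq:deriv}
\frac{d\Gamma}{d\log r^2}=(1-z)\frac{\kappa/4+\sigma z}{1+z},\qquad
\Gamma'(r)=\frac{2\sqrt5\,(\kappa/4+\sigma z)}{\sqrt{5r^2+4}} .
\end{equation}
Since $z$ decreases with $r$ and $\sigma<\kappa/4$, we can read off three properties.
\begin{enumerate}
\item[(i)] $\Gamma$ is a strictly increasing convex function of $\log r^2$, with slope at most $\kappa/4$.
\item[(ii)] $\Gamma$ is a concave function of $r$, and $\Gamma(0)=0$.
\item[(iii)] For $r\ge1$, $\Gamma$ is a concave function of $\sqrt r$, because $r/(5r^2+4)$ decreases there.
\end{enumerate}

For real $\tau_1,\ldots,\tau_k$ with $k\ge1$, put $x_i=\tau_{i+1}-\tau_i-4\ell$ for $1\le i<k$. Define $r\ge1$, $\zeta$ and $G$ by
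\[
re^{\zeta}=\sum_ie^{\tau_i},\qquad re^{-\zeta}=\sum_ie^{-\tau_i},\qquad
G=\frac1{\sqrt5}\Big(\frac k\varphi-\sum_{i<j}e^{\tau_i-\tau_j}\Big).
\]
If the $\tau_i$ belong to a staircase whose edges have $\rho\ge1$, then \eqref{eq:A} gives $h_c/2-A_c/\sqrt5\le G$. Equality holds when all the edges have $\rho=1$.

\begin{lemma}\label{lem:stair}
If all the $x_i$ vanish, then $r=F_{2k}$ and $G=\Gamma(r)$. In general,
\begin{gather}
G-\gamma\sum_i\|x_i\|\le\Gamma(r)-0.028\sum_i|x_i|,\label{eq:st1}\\
\|\zeta-\tau_1\|+\|\zeta-\tau_k\|\le\sum_i|x_i|.\label{eq:st2}
\end{gather}
\end{lemma}

\begin{proof}
We have $\lambda/(\lambda-1)^2=1/5$ and $1/\varphi-1/(\lambda-1)=1/\sqrt5$. Put $z=\lambda^{-k}$. At $\bm x=\bm0$, summing geometric series gives
\[
r=F_{2k},\qquad \sum_{i<j}\lambda^{i-j}=\frac{k}{\lambda-1}-\frac{1-z}5 .
\]
This proves the first claim, and the whole lemma when $k=1$.

Let $k\ge2$. Put $c_i=(1-\lambda^{-i})(1-\lambda^{i-k})$ and $q(x)=e^{-x}-1+x$. The terms of the sum in $G$ are $\lambda^{j-j'}\exp(-x_j-\cdots-x_{j'-1})$ for $j<j'$. Keep those with $j'=j+1$, and apply $e^{-s}\ge1-s$ to the others. Since $\sum_{j\le i<j'}\lambda^{j-j'}=c_i/5$, we get
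\[
G\le\Gamma(F_{2k})+\sigma\sum_ic_ix_i-\beta\sum_iq(x_i),\qquad\beta=\frac1{\sqrt5\,\lambda}=0.06524\ldots.
\]
The function $\log r^2=\log\sum e^{\tau_i}+\log\sum e^{-\tau_i}$ is convex in $\bm x$. Its $i$th partial derivative at $\bm0$ is
\[
\frac{1-\lambda^{i-k}}{1-z}-\frac{\lambda^{-i}-z}{1-z}=\frac{c_i}{1-z}.
\]
By (i) and \eqref{eq:deriv},
\[
\Gamma(r)\ge\Gamma(F_{2k})+\sum_i(\sigma c_i+\omega_i)x_i,\qquad \omega_i=\frac{c_i(\kappa/4-\sigma)}{1+z}.
\]
Here $5/7=(1-\lambda^{-1})^2/(1+\lambda^{-2})\le c_i/(1+z)\le1$, so $0.010\le\omega_i\le0.015$. To prove \eqref{eq:st1}, it therefore suffices to show that
\[
\beta q(x)+\gamma\|x\|\ge
\begin{cases}0.018\,|x|,&x\ge0,\\ 0.043\,|x|,&x\le0.\end{cases}
\]

For $|x|\le\ell$ this holds because $\gamma>0.043$. At $x=\pm2\ell$ it holds because
\[
\beta q(2\ell)>0.0224>0.018\cdot2\ell,\qquad \beta q(-2\ell)>0.0427>0.043\cdot2\ell .
\]
It extends to $|x|\ge2\ell$ because $q$ is convex and $q(0)=0$. For $\ell\le|x|\le2\ell$ we have $\|x\|=2\ell-|x|$. The derivative in $|x|$ of the left side minus the right side is then at most $\beta-\gamma-0.018<0$ for $x>0$, and at most $\beta\varphi-\gamma-0.043<0$ for $x<0$. So this range also follows from the values at $\pm2\ell$.

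Finally, $\zeta-\tau_1=2(k-1)\ell$ at $\bm x=\bm0$. Its derivative in $x_i$ is the average of the shares of the indices greater than $i$ in $\sum e^{\tau_j}$ and in $\sum e^{-\tau_j}$, so it lies in $[0,1]$. Hence, for some $\nu_i\in[0,1]$,
\[
\zeta-\tau_1=2(k-1)\ell+\sum_i\nu_ix_i,\qquad \tau_k-\zeta=2(k-1)\ell+\sum_i(1-\nu_i)x_i .
\]
This proves \eqref{eq:st2}.
\end{proof}

\subsection*{S4. Proof of Theorem \ref{th:pack}}

Rescale the design to a generic set $X$ with $\min V_R=1$. Its bounding box has area $t$ with $1\le t\le1/\delta(\bm D)$. Put
\[
r_*=\sqrt{t/\varphi^3},\qquad H(t)=t/\sqrt5+4\Gamma(r_*).
\]
The function $H$ is strictly increasing. By \eqref{eq:N}, it suffices to prove $n-1\le H(t)$ for every set with $V_R\ge1$, and to find the cases of equality. We use induction on $n$. Since $4\Gamma(\varphi^{-3/2})=0.663\ldots$, we have $H(1)>1$, so the inequality is strict for $n=2$. Let $n\ge3$.

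\medskip\noindent\emph{Step 1: Cut points.}
Suppose that at some point of $X$ two opposite quadrants are empty and the other two are not. Then $X$ is the union of two smaller sets that share this point and lie in opposite quadrants. Their bounding boxes have areas $t_1,t_2\ge1$, and $\sqrt t\ge\sqrt{t_1}+\sqrt{t_2}$ by the Cauchy--Schwarz inequality. By monotonicity and (ii),
\[
H(t)-H(t_1)-H(t_2)\ge\frac{2\sqrt{t_1t_2}}{\sqrt5}-4\Gamma\big(\sqrt{t_1/\varphi^3}\big)\ge\sqrt{t_1}\Big(\frac2{\sqrt5}-0.664\Big)>0 .
\]
The induction hypothesis now gives $n-1<H(t)$.

If there is no such point, the closed walk along the four staircases repeats no vertex. It is then a simple polygon, triangulated as in Lemma \ref{lem:del}. We assume this from now on.

\medskip\noindent\emph{Step 2: Phases along the boundary.}
Let $\Theta$ be the sum, over the vertices of the polygon, of the phase distance between the two boundary edges meeting there. These two edges are connected by a fan of triangles, and each angle of each triangle belongs to at most one such fan. By Lemma \ref{lem:tri} and the triangle inequality,
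\[
E:=\sum_T\Big(\frac{|T|}{\sqrt5}-\frac12\Big)\ge\gamma\Theta .
\]
Let $r_c$, $\zeta_c$ and $x_{c,i}$ be the quantities of Section S3 for staircase $c$, with $r_c=\zeta_c=0$ if it has no edges. Write $\Theta=\Theta_0+\sum_{c,i}\|x_{c,i}\|$, where $\Theta_0$ comes from the junctions between staircases, and put $U=\Theta_0+\sum_{c,i}|x_{c,i}|$. Then \eqref{eq:id} with $\delta=1$ and \eqref{eq:st1} give
\begin{equation}\label{eq:main}
n-1\le\frac t{\sqrt5}+\sum_c\Gamma(r_c)-0.028\,U-(E-\gamma\Theta).
\end{equation}
The widths of all the boundary edges add up to twice the width of the box, and likewise for the heights. Since $\rho\ge1$ on every edge,
\begin{equation}\label{eq:box}
4t\ge\sum_cr_ce^{\zeta_c}\sum_cr_ce^{-\zeta_c}=\sum_{c,c'}r_cr_{c'}\cosh(\zeta_c-\zeta_{c'})\ge\Big(\sum_cr_c\Big)^2 .
\end{equation}

\medskip\noindent\emph{Step 3: Some staircase has no edges.}
By (ii), \eqref{eq:box} and (i),
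\[
\sum_c\Gamma(r_c)\le3\Gamma(2\sqrt t/3)\le3\Gamma(r_*)+\frac{3\kappa}4\log\frac{4\varphi^3}9<3\Gamma(r_*)+0.198 .
\]
The box contains a triangle of area at least $\sqrt5/2$, so $t\ge\sqrt5$ and $r_*>0.726$. By (ii), $\Gamma(r_*)\ge0.726\,\Gamma(1)>0.2$. Thus \eqref{eq:main} gives $n-1<H(t)$.

\medskip\noindent\emph{Step 4: All four staircases have edges.}
Let $\sum'$ denote a sum over the four unordered pairs $\{c,c'\}$ of adjacent staircases. In such a pair one staircase ascends and the other descends. Put
\[
d=\|\zeta_c-\zeta_{c'}+\ell\|\in[0,\ell],\qquad \Delta={\sum}'d .
\]
Each end of each staircase occurs at exactly one junction, so \eqref{eq:st2} gives $\Delta\le U$.

We have $|\zeta_c-\zeta_{c'}|\ge\ell-d$. Put $\eta=2\cosh(\ell-d)-2$ and $\eta_0=\sqrt5-2$. Then \eqref{eq:box} and Taylor's formula give
\begin{equation}\label{eq:box2}
4t\ge\Big(\sum_cr_c\Big)^2+{\sum}'\eta\,r_cr_{c'},\qquad \eta_0-d+d^2\le\eta\le\eta_0 .
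\end{equation}
Write $\sqrt{r_c}=\mu(1+y_c)$ with $\sum_cy_c=0$, and put $Y=\sum_cy_c^2$. Then
\[
\Big(\sum_cr_c\Big)^2\ge\mu^4(16+8Y),\qquad r_cr_{c'}\ge\mu^4\{1+2(y_c+y_{c'})+2y_cy_{c'}\},
\]
where the second bound is $v^2\ge2v-1$ with $v=(1+y_c)(1+y_{c'})$. Also,
\[
{\sum}'(y_c+y_{c'})=0,\qquad{\sum}'(y_c+y_{c'})^2\le4Y,\qquad{\sum}'|y_cy_{c'}|\le Y .
\]
Since $\eta\ge0$ and $|\eta-\eta_0|\le d$, it follows that
\begin{align*}
\mu^{-4}{\sum}'\eta\,r_cr_{c'}
&\ge{\sum}'\eta+2{\sum}'(\eta-\eta_0)(y_c+y_{c'})-2\eta_0Y\\
&\ge\Big(4\eta_0-\Delta+{\sum}'d^2\Big)-\Big({\sum}'d^2+4Y\Big)-2\eta_0Y .
\end{align*}
As $16+4\eta_0=4\varphi^3$ and $2\eta_0<1$, we conclude that
\begin{equation}\label{eq:box3}
4t\ge\mu^4(4\varphi^3-\Delta+3Y).
\end{equation}
Because $\Delta\le4\ell$, this yields
\[
\log\frac{\mu^4}{r_*^2}\le-\log\Big(1-\frac\Delta{4\varphi^3}\Big)\le\frac{\Delta}{4\varphi^3-4\ell}.
\]
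Now $\kappa/(4\varphi^3-4\ell)<0.0277$, so (iii) and (i) give
\[
\sum_c\Gamma(r_c)\le4\Gamma(\mu^2)\le4\Gamma(r_*)+0.0277\,U .
\]
Substituting in \eqref{eq:main}, we obtain
\[
n-1\le H(t)-0.0003\,U-(E-\gamma\Theta)\le H(t).
\]
This completes the induction.

\medskip\noindent\emph{Step 5: The designs $\bm D_m$ attain the bound.}
Let $m\ge1$ be an integer, $F=F_{2m}$ and $\mathcal J=\{4i-2m-2:1\le i\le m\}$. Starting at the origin, follow four chains of vectors indexed by $j\in\mathcal J$. They are $\bm e_{j+1}$ with $j$ increasing, $\bm e_j$ with $j$ decreasing, $-\bm e_{j+1}$ with $j$ increasing, and $-\bm e_j$ with $j$ decreasing. The chains end at
\[
(\varphi F,-F/\varphi),\qquad(\varphi^2F,F/\varphi^2),\qquad(F,F),\qquad(0,0).
\]
Each chain is strictly monotone, and the four rectangles they span have disjoint interiors. So they form a simple lattice polygon, whose bounding box is the window in \eqref{eq:window}. It has $4m$ lattice points on its boundary, and every chain has $\bm x=\bm0$ and $\rho=1$. By Pick's theorem and Lemma \ref{lem:stair}, the number of lattice points in the closed polygon is
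\[
1+2m+\frac{\varphi^3F^2-\sum_cA_c}{\sqrt5}=1+\frac{\varphi^3F^2}{\sqrt5}+4\Gamma(F)=N(m).
\]
By the inequality just proved, the window contains no others. Thus $\bm D_m$ has $N(m)$ points, and $1/\delta(\bm D_m)=\varphi^3F^2$.

\medskip\noindent\emph{Step 6: Uniqueness.}
Suppose that $n=N(m)$, with $m$ as in the theorem. Then $t=1/\delta(\bm D)$, so the bounding box of $\bm D$ is the whole square and $r_*=F_{2m}$. We must be in Step 4 with $U=0$ and $E=\gamma\Theta$, so $\Theta=\Delta=E=0$. By \eqref{eq:box3}, $\mu^2\le r_*$, and equality in \eqref{eq:main} requires $\mu^2=r_*$. Hence $Y=0$ and $r_c=F_{2m}$ for all $c$. Since $U=0$, we also have $r_c=F_{2h_c}$. Therefore $m$ is an integer and each staircase has $m$ edges.

The first inequality in \eqref{eq:box2} is now an equality. So opposite staircases have equal $\zeta_c$, and adjacent ones have values differing by exactly $\ell$. After an area-preserving rescaling of the axes, and an exchange of the axes if necessary, the ascending staircases have $\zeta_c=0$ and the descending ones have $\zeta_c=\ell$.

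Since $E=0$, Lemma \ref{lem:tri} shows that every edge has $\rho=1$ and that the edges of each triangle have equal phases. The boundary is thus a translate of the polygon in Step 5. Any two triangles are linked through shared edges, so every edge has phase zero and is a vector of $\Lambda$. After a translation, $X$ is therefore a subset of \eqref{eq:window}. It has $N(m)$ points, so it is the whole set.

Finally, let $m\ge1$ be an integer and consider any design of size $N(m)$. Since $N$ is strictly increasing, the bound shows that its criterion is at most $\delta(\bm D_m)$, with equality only in the case just described. \qed

\subsection*{S5. Proof of Theorem \ref{th:prod}}

We first show that the capacity of a rectangle changes by only a logarithm when the constraint is relaxed for distant pairs.

\begin{lemma}\label{lem:relax}
Let $K\ge0$ and $0<\delta\le1/2$. Let $X$ be a finite subset of a rectangle $R\subset[0,1]^2$ such that $V_R(\bm u,\bm v)\ge\delta\exp(-K\|\bm u-\bm v\|_\infty^2)$ for all distinct $\bm u,\bm v\in X$. Then
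\[
\#X\le\frac{|R|}{\sqrt5\,\delta}+C_K\log(1/\delta),
\]
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
All constants below depend only on $K$. We may assume that $\#X\ge2$. After a slight rescaling as in Section S1 and a doubling of $K$, we may also assume that $X$ is a generic subset of $[0,2]^2$. All pairs then satisfy $V_R\ge c_0\delta$ for some $c_0>0$. We bound the two sums in \eqref{eq:id}.

The widths $a_i$ in a staircase lie in $[c_0\delta/2,2]$, so they fall into $J=O(\log(1/\delta))$ dyadic classes. At least $h_c^2/(2J)$ pairs $i\le j$ have widths in the same class. For each such pair, $a_ib_j\ge c_0\delta a_i/a_j\ge c_0\delta/2$. By \eqref{eq:A}, $A_c\ge c_0\delta h_c^2/(8J)$. Maximizing over $h_c$ shows that $h_c/2-A_c/(\sqrt5\delta)$ is at most $O(J)$.

Now let $T$ be a triangle, and let $s$ be the side of its empty square. Lemma \ref{lem:tri}, after rescaling, gives $|T|\ge(\sqrt5/2)\delta e^{-Ks^2}$. So $T$ contributes at most $Ks^2/2$ to the right side of \eqref{eq:id}. The contribution is positive only if $|T|<\sqrt5\delta/2$. Call such a triangle \emph{tight}. For a tight triangle, \eqref{eq:area} and $\rho^2\ge c_0\delta$ show that $|A|$ and $|B|$ are bounded and that $\rho^2=O(\delta)$ on each edge. Hence the widths of its three edges are within constant factors of one another, and so are the heights.

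Fix $s_0>0$. We count the tight triangles with $s_0\le s<2s_0$ whose vertices are on the left, bottom and right sides of their squares. The other three orientations are treated in the same way. One edge has width $s$. So all the edges have width at least $c_1s_0$, for some $c_1\in(0,1]$, and height $O(\delta/s_0)$. If $\bm q$ is the bottom vertex, the rectangle
\[
(q_1-c_1s_0,\;q_1+c_1s_0)\times(q_2,\;q_2+s_0)
\]
lies in the square and is therefore empty. Two distinct bottom vertices are thus at least $c_1s_0$ apart in the maximum norm, since otherwise the higher one would lie in the rectangle of the lower one. So there are $O(s_0^{-2})$ bottom vertices.

Given $\bm q$, the other two vertices lie in a fixed rectangle of area $O(\delta)$. This rectangle can be cut into $O(1)$ rectangles of area less than $c_0\delta$, each containing at most one point. Hence there are $O(s_0^{-2})$ tight triangles with $s_0\le s<2s_0$, and together they contribute $O(1)$. Since $\sqrt{c_0\delta}\le s\le2$, only $O(\log(1/\delta))$ dyadic values of $s_0$ are needed.
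\end{proof}

We next verify the sufficient conditions for \eqref{eq:cond}. On $[a,b]$, the function $\log f_l$ differs from its linear interpolant by at most $\|(\log f_l)''\|_\infty(b-a)^2/8$. The exponential of the interpolant has integral
\[
\sqrt{f_l(a)f_l(b)}\,(b-a)\,\frac{\sinh y}{y},\qquad y=\frac12\log\frac{f_l(b)}{f_l(a)} .
\]
Since $1\le(\sinh y)/y\le e^{y^2/6}$, we obtain
\begin{equation}\label{eq:two}
e^{-\alpha_0(b-a)^2}\le\frac{\int_a^bf_l}{\sqrt{f_l(a)f_l(b)}\,(b-a)}\le e^{\alpha_0(b-a)^2}.
\end{equation}
This gives \eqref{eq:cond} for $\alpha\ge\alpha_0$. If $f_l^{-1/2}$ is concave, it lies above its linear interpolant $L$. Then $\int_a^bf_l\le\int_a^bL^{-2}=(b-a)/\{L(a)L(b)\}$, which is \eqref{eq:cond} with $\alpha=0$.

To prove the discrepancy bound, normalize $f_1$ and $f_2$ and take $f=f_1f_2$. This does not change the maximizers. Let $\Phi$ apply the two marginal distribution functions to the two coordinates, and put $\delta=1/(\sqrt5\,n)$. By \eqref{eq:cond} and \eqref{eq:lower}, the preimage under $\Phi$ of an $n$-point uniform $\MED$ has criterion \eqref{eq:mod} at least $\delta$. The same is then true of any maximizer $\bm D$. By the lower bound in \eqref{eq:two}, distinct points $\bm x,\bm y\in\bm D$ satisfy
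\[
V_R(\Phi\bm x,\Phi\bm y)\ge\delta e^{-(\alpha+\alpha_0)\|\bm x-\bm y\|_2^2}\ge\delta e^{-K\|\Phi\bm x-\Phi\bm y\|_\infty^2},
\qquad K=\frac{2(\alpha+\alpha_0)}{\min_l\min f_l^2}.
\]
The map $\Phi$ sends a rectangle $R$ to a rectangle of area $\int_Rf$. Lemma \ref{lem:relax} therefore gives
\[
\#(\bm D\cap R)\le n\int_Rf+C_K\log(\sqrt5\,n)
\]
for every rectangle $R\subset[0,1]^2$. Applying this to an anchored rectangle and to the two rectangles forming its complement gives $\disc(\bm D;f)\le2C_K\log(\sqrt5\,n)/n$. \qed

\bigskip
\begin{center}
{\Large\bf REFERENCES}
\end{center}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aistleitner, C., and Dick, J. (2015), ``Functions of Bounded Variation, Signed Measures, and a General Koksma--Hlawka Inequality,'' \emph{Acta Arithmetica}, 167, 143--171.

Broucke, F., Matolcsi, M., and R\'ev\'esz, Sz.\ Gy. (2026), ``On a Question of Gowers Related to Littlewood's Conjecture,'' arXiv:2607.27780.

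Dauenhauer, M. H. (1968), ``The Densest Irregular Packing of the Mordell Cubic Norm-Distance,'' \emph{Illinois Journal of Mathematics}, 12.

Drysdale, R. L. (1990), ``A Practical Algorithm for Computing the Delaunay Triangulation for Convex Distance Functions,'' in \emph{Proceedings of the First ACM--SIAM Symposium on Discrete Algorithms}, 159--168.

Folkman, J. H., and Graham, R. L. (1969), ``A Packing Inequality for Compact Convex Subsets of the Plane,'' \emph{Canadian Mathematical Bulletin}, 12, 745--752.

Gu\'eritaud, F. (2016), ``Veering Triangulations and Cannon--Thurston Maps,'' \emph{Journal of Topology}, 9, 957--983.

Haase, M., and Nagel, N. (2026), ``Precise Asymptotics and Exact Formulas for Tensor Product Energies of Fibonacci Lattices,'' arXiv:2605.20895.

Hinrichs, A., and Oettershagen, J. (2016), ``Optimal Point Sets for Quasi-Monte Carlo Integration of Bivariate Periodic Functions with Bounded Mixed Derivatives,'' in \emph{Monte Carlo and Quasi-Monte Carlo Methods}, Springer, 385--405.

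Joseph, V. R., Dasgupta, T., Tuo, R., and Wu, C. F. J. (2015a), ``Sequential Exploration of Complex Surfaces Using Minimum Energy Designs,'' \emph{Technometrics}, 57, 64--74.

Joseph, V. R., Gul, E., and Ba, S. (2015b), ``Maximum Projection Designs for Computer Experiments,'' \emph{Biometrika}, 102, 371--380.

Joseph, V. R., Wang, D., Gu, L., Lv, S., and Tuo, R. (2017), ``Deterministic Sampling of Expensive Posteriors Using Minimum Energy Designs,'' arXiv:1712.08929.

Oler, N. (1961), ``An Inequality in the Geometry of Numbers,'' \emph{Acta Mathematica}, 105, 19--48.

Ramshaw, L. (1981), ``On the Discrepancy of the Sequence Formed by the Multiples of an Irrational Number,'' \emph{Journal of Number Theory}, 13, 138--175.

Schmidt, W. M. (1972), ``Irregularities of Distribution, VII,'' \emph{Acta Arithmetica}, 21, 45--50.

Vo\v{r}echovsk\'y, M., and Ma\v{s}ek, J. (2026), ``Uniform Maximum Projection Designs for Computer Experiments,'' arXiv:2603.19778.

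Zassenhaus, H. (1961), ``Modern Developments in the Geometry of Numbers,'' \emph{Bulletin of the American Mathematical Society}, 67, 427--439.

\endgroup
\end{document}
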